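# Uniformly valid tests of spatial covariance structure from a single realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of covariance structure for irregularly located spatial data are usually justified one null process at a time, under smoothness or mixing conditions. We ask what can be detected when the level must hold at the observed sites over the entire null hypothesis. For mean zero Gaussian data and any convex set of covariances, we show that a given alternative can be tested against the whole set with small error exactly when all the two-point testing errors are uniformly small. The bound involves neither the number nor the arrangement of the sites, and it extends the Feldman–Hájek dichotomy to closed convex hypotheses. For isotropy, under a stochastic design on a fixed or increasing domain, we construct a test with finite-sample level over all isotropic Gaussian fields. Against root-$n$ geometric anisotropy of a working Matérn model, it has the limiting power of the score test that knows the null covariance. Separability behaves in the opposite way: at generic sites, no uniformly valid test has power above its level against any nonsingular stationary Gaussian alternative. We also give a self-normalized frequency domain test for convex cones of covariances, valid for a class of non-Gaussian fields. Over convex Gaussian alternatives with mutually comparable covariances, it is minimax optimal up to the square root of a metric entropy.

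*Keywords:* anti-concentration; equivalence of Gaussian measures; isotropy; separability; spectral estimating functions; stochastic sampling

## 1. Introduction

Assumptions such as isotropy or separability must often be assessed from one realization of a random field at scattered sites. Tests of isotropy have been based on variograms and covariances [10,16] and on the spatial periodogram [8]; see [22] for general Fourier domain statistics. Building on [2], Van Hala, Bandyopadhyay, Lahiri and Nordman [24] (henceforth [VBLN]) treated many such hypotheses together by expressing them through spectral estimating functions. Their statistics have chi-square limits under both pure and mixed increasing domain asymptotics. They left open how the estimating functions should be chosen.

That question depends on a prior one: which departures from a covariance structure can the data detect at all? The limit theorems above concern a fixed, weakly dependent null process. A hypothesis such as isotropy also contains fields with long memory, singular spectra and arbitrarily fine oscillations, and a rejection should exclude these too. We therefore require the level to hold over the entire null hypothesis, conditionally on the sites. For mean zero Gaussian data, we establish the following.

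(a) For any convex covariance hypothesis, any sites and any given alternative, the minimax testing error is bounded by a universal function of the largest two-point error, and the bound vanishes with that error. Tests built from at most two quadratic forms suffice (Theorem 1). If a Gaussian law is singular to every member of a closed convex hypothesis, then a single event separates it from all of them (Theorem 2).

(b) For isotropy under a stochastic design, uniform validity has no first-order cost at a working Matérn model. A test with finite-sample level over all isotropic covariances has the local power, against geometric anisotropy of order $n^{-1/2}$, of a test that knows the null covariance. This holds in every dimension $d\ge2$, on fixed as well as increasing domains (Theorem 3).

(c) At generic sites, every uniformly valid test of separability has only trivial power against nonsingular stationary alternatives (Theorem 4).

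(d) For convex cones, a statistic normalized by the maximum of a filtered periodogram has finite-sample level, also for a class of non-Gaussian fields. For isotropic or band-limited nulls, and convex alternatives with mutually comparable covariances, it is minimax optimal up to the square root of a logarithm (Theorem 5).

The main idea is to replace dependence conditions by anti-concentration. Without such conditions, the null variance of a quadratic form cannot be bounded in advance. However, a Gaussian quadratic form that is small with non-negligible probability must have a small mean. The data can thus certify the properties of the covariance that are usually assumed.

Section 2 fixes the framework, and Sections 3–6 present results (a)–(d). Section 7 contains the proofs, and Section 8 discusses limitations.

We close with background on convex testing. The classical reduction to a least favorable pair [14] requires convex sets of *distributions*, which Gaussian laws with covariances in a convex set do not form. Near-optimal reductions for Gaussian means and for Poisson and discrete models appear in [9]. For covariances, [12] constructs quadratic tests under a known upper bound on the covariance, without a general optimality guarantee, while [4,25] study error exponents under dominance-type conditions. Our tests use convex projection, as in [9,12], but the null covariances need no bound. Likelihood efficiency within parametric models on a fixed domain is developed in [6]; the null hypothesis in Theorem 3 is instead fully nonparametric.

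## 2. Preliminaries

### 2.1. Spatial sampling scheme

Let $Z=(Z(s_1),\dots,Z(s_n))'$ collect the values of a mean zero field at distinct sites in $\mathbb R^d$. Unless stated otherwise, $Z$ has law $P_\Sigma=N(0,\Sigma)$. The sites are arbitrary, except in Section 4, where we assume the following.

**Condition (S).** We have $s_i=\lambda_nX_i$, where the $X_i$ are i.i.d., independent of the field, with a bounded and almost everywhere continuous density $f$ on $[0,1]^d$. Also, $\lambda_n^d=O(n)$.

This covers pure increasing domain (PID) sampling, where $\lambda_n^d\asymp n$, mixed increasing domain (MID) sampling, where $1\ll\lambda_n^d\ll n$, and fixed domains. We write $P_X$ for the law of the design. Levels and powers are conditional on the sites.

### 2.2. Spectral estimating functions

A stationary field with spectral measure $F$ has
$$\Sigma=\int E_\omega\,dF(\omega),\qquad E_\omega=\big(\cos\omega'(s_i-s_j)\big)_{i,j}.$$
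For symmetric $A$, the statistic $Z'AZ$ therefore has mean $\int\operatorname{tr}(AE_\omega)\,dF(\omega)$. Thus $\omega\mapsto\operatorname{tr}(AE_\omega)$ is its exact spectral estimating function at the given sites.

For $d\ge2$, let $\Lambda(t)$ be the average of $\cos(tu_1)$ over unit vectors $u$. Then $|\partial_t\Lambda|\le1$ and $|\Lambda(t)|\le Ct^{-1/2}$. The isotropic hypothesis $\mathcal C_{\rm iso}$ consists of
$$\Sigma=\int_{[0,\infty]}\Lambda_r\,dF(r),\qquad \Lambda_r=\big(\Lambda(r\|s_i-s_j\|)\big)_{i,j},\quad\Lambda_\infty=I,\tag{2.1}$$
for all finite measures $F$. By [20], this comprises all continuous isotropic covariances, with an optional nugget.

We use $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm, and set $\|A\|_\Sigma^2=\operatorname{tr}(A\Sigma A\Sigma)$. Three known inequalities are needed. First, by Carbery and Wright [5, Theorem 8], there is an absolute $C_0\ge1$ such that
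$$P(|Q(Z)|\le t)^2\;\mathrm E|Q(Z)|\le C_0t,\qquad t\ge0,\tag{2.2}$$
for every log-concave $Z$, in any dimension, and every polynomial $Q$ of degree at most two. Second, by [3, Example 2.12],
$$P_\Sigma\big(|Z'AZ-\operatorname{tr}A\Sigma|>5y\|A\|_\Sigma\big)\le2e^{-y},\qquad y\ge1/2.\tag{2.3}$$
Third, by [7], for nonsingular $\Sigma_1$ the total variation distance satisfies
$$\mathrm{TV}(P_\Sigma,P_{\Sigma_1})\le\tfrac32\|\Sigma_1^{-1/2}(\Sigma-\Sigma_1)\Sigma_1^{-1/2}\|_F.\tag{2.4}$$

## 3. Assessing convex covariance structures

### 3.1. Methodology

Isotropy, stationarity, axial symmetry and any spectral moment condition $\int G_\theta\,dF=0$ at a given $\theta$ each define a convex set $\mathcal C$ of covariance matrices. For an alternative $\Sigma_1$, put
$$R(\mathcal C,\Sigma_1)=\inf_{\varphi}\Big[\sup_{\Sigma\in\mathcal C}\mathrm E_\Sigma\varphi+\mathrm E_{\Sigma_1}(1-\varphi)\Big],\qquad \rho(\mathcal C,\Sigma_1)=\sup_{\Sigma\in\mathcal C}\big[1-\mathrm{TV}(P_\Sigma,P_{\Sigma_1})\big],$$
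where $\varphi$ ranges over all tests. The first quantity is the error for the composite hypothesis. The second is the worst error when the null covariance is revealed in advance.

For nonsingular $\Sigma_1$, let $\Sigma^*$ minimize $\|\Sigma_1^{-1/2}(\Sigma-\Sigma_1)\Sigma_1^{-1/2}\|_F$ over the closure of $\mathcal C$, and let $D$ be the minimum. If $D>0$, set
$$A=D^{-1}\Sigma_1^{-1}(\Sigma_1-\Sigma^*)\Sigma_1^{-1}.\tag{3.1}$$

**Theorem 1 (Any sites).** *Let $\mathcal C$ be a nonempty convex set of $n\times n$ covariance matrices, and let $\Sigma_1$ be a covariance matrix.*

(i) *For an absolute constant $C$,*
$$\rho\le R\le C\{\log(e/\rho)\}^{-1/32}.$$

(ii) *Suppose $\Sigma_1$ is nonsingular and $D>0$. Reject $\mathcal C$ when*
$$|Z'AZ-\operatorname{tr}A\Sigma_1|\le5\log(2+D).$$
*This test has power at least $1-2/(2+D)$ at $P_{\Sigma_1}$. It rejects with probability at most $\{5C_0\log(2+D)/D\}^{1/2}$ under every mean zero log-concave law with covariance in $\mathcal C$. Conversely, $R\ge1-3D/2$.*

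Hence $R\to0$ if and only if $\rho\to0$, along any sequence of designs, convex hypotheses and alternatives. When $D\to\infty$, the single estimating function given by (3.1) is enough. The test rejects inside a window around the value expected under the alternative, so a large null variance makes rejection unlikely.

Now take infinitely many sites $s_1,s_2,\dots$. Let $P_\sigma$ be the mean zero Gaussian law with covariance function $\sigma$ on these sites, and let $R_n$ be the value of $R$ for the first $n$ of them.

**Theorem 2 (Any sequence of sites).** *Let $\mathcal C$ be a nonempty convex set of covariance functions that is closed under pointwise convergence. For every covariance function $\sigma_1$, exactly one of the following holds.*

(a) *$P_{\sigma_1}$ is equivalent to $P_\sigma$ for some $\sigma\in\mathcal C$.*

(b) *$R_n\to0$, and there is a Borel set with $P_{\sigma_1}$-probability one and $P_\sigma$-probability zero for every $\sigma\in\mathcal C$.*

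For a singleton $\mathcal C$, this is the Feldman–Hájek dichotomy. In case (b), $P_{\sigma_1}$ is also singular to every mixture of the null laws.

### 3.2. Illustration

For isotropy on a ball, the dichotomy reduces to one comparison.

**Corollary 1.** *Let $d\ge2$ and let the sites form a dense subset of a ball. Let $\sigma_1$ be a continuous stationary covariance, with rotational average $\bar\sigma_1$. Then $R_n\to0$ for testing isotropy against $\sigma_1$ if and only if $P_{\sigma_1}$ and $P_{\bar\sigma_1}$ are singular.*

**Remark 1.** The order $(\log D/D)^{1/2}$ in Theorem 1(ii) is attained by $n=1$, $\Sigma_1=1$ and $\mathcal C=\{1+D\}$.

The exponent in (i) is not optimized, but the logarithm is necessary. Let $Z=(Z_1,Z_2)\in\mathbb R^m\times\mathbb R^m$, and let $\mathcal C$ state that $Z_1$ and $Z_2$ are uncorrelated. Under $\Sigma_1$, let the $m$ coordinate pairs be independent with unit variances and correlation $1/2$. The square root of the bivariate density is a kernel of Hilbert–Schmidt norm one and rank above one, so its operator norm $\tau$ is below one. Every product law thus has Hellinger affinity at most $\tau^m$ with $P_{\Sigma_1}$, and $\rho\le\tau^m$.

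Next draw $(x,y)$ from $P_{\Sigma_1}$ and take $\Sigma=\operatorname{diag}(xx',yy')\in\mathcal C$. Then $Z=(g_1x,g_2y)$ with independent standard normals $g_1,g_2$. By (2.4), on a set of $(g_1,g_2)$ of probability at least $c/m$, the conditional law of $Z$ is within $1/4$ of $P_{\Sigma_1}$ in total variation. Hence $R\ge c'/m\ge c''/\log(1/\rho)$.

## 4. Assessing spatial isotropy

For isotropy, the comparison with a two-point problem can be made asymptotically exact. Let $d\ge2$, and fix a working Matérn covariance $\sigma_0$ with spectral density proportional to $(a^2+\|\omega\|^2)^{-\nu-d/2}$, where $a,\nu>0$. The symmetric matrices of trace zero form a space of dimension $p=d(d+1)/2-1$, with orthonormal basis $H_1,\dots,H_p$. For $H$ in this space, define
$$\sigma_{n,H}(h)=\sigma_0\big((I+H/\sqrt n)^{1/2}h\big),\qquad\dot\sigma_H(h)=\tfrac12(Hh)'\nabla\sigma_0(h),\quad\dot\sigma_H(0)=0.$$
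Let $\Sigma_0$ and $\dot\Sigma_H$ be the matrices of $\sigma_0$ and $\dot\sigma_H$ at the sites. The Fisher information is
$$\mathcal I_n(H)=\|U_H\|_F^2/(2n),\qquad U_H=\Sigma_0^{-1/2}\dot\Sigma_H\Sigma_0^{-1/2}.$$

### 4.1. Methodology

Fix an integer $q\ge\nu+d/2+1$ and tuning constants $\gamma,\eta,\epsilon\in(0,1)$ and $\mu>0$. Put $w(r)=\min(1,r^{2q-2})$.

*Cells and increments.* Divide $[0,\lambda_n]^d$ into $m=\lceil(n/\mu)^{1/d}\rceil^d$ equal cubic cells, indexed by $k\in\mathbb Z^d$. Take their side as the unit of length, and normalize $\sigma_0$ to have spectral density
$$\phi_\ell(\omega)=(\ell^2+\|\omega\|^2)^{-\nu-d/2},\qquad\ell=a\lambda_nm^{-1/d}=O(1).$$
The inner cube of a cell is the concentric cube of side $1-\gamma$. Let $x_k$ be the configuration of sites in the $k$th inner cube, relative to its center, and let $Z_k$ be the observations there.

An increment of order $j$ on a configuration $x$ is a vector of weights that annihilates all polynomials of degree below $j$. Let $\Pi_j(x)$ be the orthogonal projection onto these vectors. Call $x$ *admissible* if it has at most $1/\eta$ points, these are at least $\eta$ apart, $\Pi_q(x)\ne0$, and
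$$\operatorname{tr}\{\Pi_{q-1}(x)\Lambda_r(x)\}\ge\eta\,w(r)\quad\text{for all }r.$$
Only admissible cells are used. Let $Y_k$ be the coordinates of $\Pi_q(x_k)Z_k$ in an orthonormal basis of the range of $\Pi_q(x_k)$. Stack them as $Y$, and set
$$S=\sum_k\|\Pi_{q-1}(x_k)Z_k\|^2\ \ge\ \|Y\|^2.$$
Under the linear map $Z\mapsto Y$, the matrices $\Lambda_r$, $\Sigma_0$ and $\dot\Sigma_H$ become matrices $K_r$, $\Gamma$ and $\dot\Gamma_H$. Subscripts $kl$ denote the submatrix for cells $k$ and $l$.

*Estimating functions.* With $A_{kj}=\frac12\Gamma_{kk}^{-1}\dot\Gamma_{H_j,kk}\Gamma_{kk}^{-1}$, define
$$T_k=(Y_k'A_{kj}Y_k)_{j\le p},\qquad G_k(r)=\big(\operatorname{tr}A_{kj}K_{r,kk}\big)_{j\le p}\big/w(r),\quad G_k(0)=0.$$
Under (2.1), $\mathrm ET_k=\int G_kw\,dF$. Group the cells into cubic blocks $\mathcal B$ of side $b=\lceil\log n\rceil$, allowing incomplete blocks at the boundary. Choose weights $c_k\in[0,1]$ to minimize the convex function
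$$\Psi=\frac1n\Big[\sum_k(1-c_k)+\Big\|\sum_kc_kG_k\Big\|_\infty^2+\sum_{\mathcal B}\Big\|\sum_{k\in\mathcal B}c_kG_k\Big\|_\infty^2\Big],\tag{4.1}$$
where $\|G\|_\infty=\sup_r\|G(r)\|$. The weights use the sites but not the observations.

*The test.* Let $T_{\mathcal B}=\sum_{k\in\mathcal B}c_kT_k$ and $T=\sum_{\mathcal B}T_{\mathcal B}$, and set
$$\mathcal W=T'\Big(\sum_{\mathcal B}T_{\mathcal B}T_{\mathcal B}'+\epsilon n^{-1}S^2I\Big)^{-1}T.$$
A superscript $\circ$ on a matrix means that only the entries linking different blocks are kept. Define the event
$$\mathcal G=\big\{S>0,\ \ |Y'K_r^\circ Y|\le b^{-1/2}w(r)S\ \text{ for all }r\in[0,\infty]\big\}.\tag{4.2}$$
Here $Y'K_r^\circ Y$ is the between-block part of a periodogram, averaged over the sphere $\|\omega\|=r$. We reject isotropy when $\mathcal G$ occurs and $\mathcal W>t_n$. The critical value $t_n$ is the smallest $t\ge\chi^2_{p,1-\alpha}$ for which
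$$\sup_{\Sigma\in\mathcal C_{\rm iso}}P_\Sigma(\mathcal G,\ \mathcal W>t)\le\alpha.$$
It is finite because $\mathcal W$ is at most the number of blocks. The test is invariant under rescaling of the data.

**Theorem 3 (PID, MID or fixed domain cases).** *Let $d\ge2$ and $\alpha\in(0,1/2)$, and suppose Condition (S) holds. The tuning constants can be made to vary slowly with $n$, in a way depending on $f$, $(\lambda_n)$, $\alpha$ and $\sigma_0$, so that the following hold.*

(i) *For every $n\ge2$ and all sites, the test has level $\alpha$ over all mean zero isotropic Gaussian fields (2.1). Moreover, $t_n\to\chi^2_{p,1-\alpha}$ in $P_X$-probability.*

(ii) *For every fixed symmetric $H$ of trace zero, the power at $\sigma_{n,H}$, or at any positive multiple of it, is*
$$P\big\{\chi_p^2(\mathcal I_n(H))>\chi^2_{p,1-\alpha}\big\}+o_{P_X}(1).$$
*With $P_X$-probability tending to one, $c\|H\|^2\le\mathcal I_n(H)\le C\|H\|^2$ for all such $H$, where $c,C>0$ are constants.*

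(iii) *For fixed $H\ne0$, use the single direction $H$ and the signed root of $\mathcal W$, with critical value at least $z_{1-\alpha}$. This test also has level $\alpha$ over $\mathcal C_{\rm iso}$. Its power at $\sigma_{n,H}$ differs by $o_{P_X}(1)$ from that of the Neyman–Pearson test of $\sigma_0$ against $\sigma_{n,H}$.*

The level holds by the definition of $t_n$. The substance of (i) is that the chi-square calibration survives the supremum over all isotropic covariances, including those that depend on $n$ and the sites. By (iii), replacing the simple null $\sigma_0$ with the whole isotropic class leaves the limiting power envelope unchanged.

**Remark 2.** Increments go back to [17], and their quadratic variations are used on fixed domains in [1,15]. The statistic $\mathcal W$ is a quadratic analogue of blockwise empirical likelihood [13]. Uniformity comes from the two added steps (4.1) and (4.2). For comparison, the local alternatives in [VBLN, Corollary 2] are of order at least $\lambda_n^{-\kappa d/2}$ with $\kappa<1$, and require $\lambda_n\to\infty$.

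## 5. Assessing spatial covariance separability

A stationary covariance is separable if $\sigma(h)=\prod_{j=1}^d\sigma_j(h_j)$. Pointwise limit theorems for tests of isotropy and of separability look alike. Under uniform validity, the two hypotheses differ sharply.

**Theorem 4 (Generic sites).** *Let $d\ge2$, and suppose the first coordinates of the sites are linearly independent over $\mathbb Q$. Let $\Sigma_1$ be the matrix of a continuous stationary covariance at these sites, and suppose it is nonsingular. Then every test with level $\alpha$ over the separable stationary Gaussian fields has power at most $\alpha$ at $\Sigma_1$. This remains true if the null is restricted to exponentially decaying covariances with smooth positive spectral densities.*

The condition on the sites holds almost surely under (S). The null covariances in the proof depend on the sites and use very high frequencies, so there is no conflict with the pointwise theorem in [VBLN]. A uniformly valid test of separability must restrict such frequencies in some way. The result resembles the hardness of conditional independence testing [21]; see [18] for a related representation problem.

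## 6. Extensions to general frequency domain tests

The test in Theorem 1 is aimed at one alternative. We now allow a set of alternatives, together with non-Gaussian null fields. Call a mean zero vector $Z$ with covariance $\Sigma$ *$\kappa$-regular* if
$$\operatorname{Var}(Z'AZ)\le\kappa\|A\|_\Sigma^2,\qquad P\big(|v'Z|<t(v'\Sigma v)^{1/2}\big)\le\kappa t$$
for all symmetric $A$, vectors $v$ and $t>0$. Gaussian vectors are 2-regular. By [19], any linear image of independent standardized variables with uniformly bounded fourth moments and densities is $\kappa$-regular, with $\kappa$ depending only on those bounds.

Let $\mathcal C$ be a convex cone inside the closed conic hull of a set $\mathcal E$ of covariance matrices of trace $n$. The main examples of $\mathcal E$ are sets of matrices $E_\omega$ or $\Lambda_r$. Let $\mathcal A$ be a convex set of alternatives, with $\Sigma\preceq\Sigma_+$ for all $\Sigma\in\mathcal A$ and some nonsingular $\Sigma_+$. Let $\Delta$ minimize $\|\Sigma_+^{-1/2}\Delta\Sigma_+^{-1/2}\|_F$ over the closure of $\mathcal A-\mathcal C$, and suppose the minimum $D$ is positive. Define
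$$A=D^{-1}\Sigma_+^{-1}\Delta\Sigma_+^{-1},\qquad B=A\Sigma_+A+\frac{I}{\operatorname{tr}\Sigma_+},\qquad\widehat M=\sup_{E\in\mathcal E}\frac{Z'AEAZ}{\operatorname{tr}BE}.$$
For $E=E_\omega$, the numerator is the periodogram of the filtered data $AZ$. Let $\vartheta$ be the condition number of $\Sigma_+$, and let $N$ be the size of a $1/\vartheta$-net of $\mathcal E$ in operator norm.

**Theorem 5 (Any sites).** *Fix $\alpha,\beta\in(0,1)$ and $\kappa\ge2$. Reject $\mathcal C$ when*
$$Z'AZ>(7\kappa/\alpha)^{5/2}\big(\widehat M\,Z'BZ\big)^{1/2}.$$

(i) *The test has level $\alpha$ over all $\kappa$-regular laws with covariance in $\mathcal C$.*

(ii) *If $D\ge C(\alpha,\beta,\kappa)\sqrt{\log(eN)}$, its power is at least $1-\beta$ at $P_\Sigma$ for every $\Sigma\in\mathcal A$.*

(iii) *If also $\Sigma\succeq\Sigma_+/L$ on $\mathcal A$, then every test with level $\alpha$ over the Gaussian laws in $\mathcal C$ has worst-case power at most $\alpha+3LD/2$ on $\mathcal A$.*

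Let $d_{\max}$ and $d_{\min}$ be the largest and smallest distances between sites. For $\mathcal E=\{E_\omega:\|\omega\|\le\Omega\}$, entrywise Lipschitz bounds give $\log N\le d\log(1+2n\vartheta\Omega d_{\max})$. If the sites lie on a grid of mesh $h$, then $\Omega=\pi\sqrt d/h$ covers every stationary field. For isotropy no frequency limit is needed, since the bounds on $\Lambda$ give $N\le C(n\vartheta)^3d_{\max}/d_{\min}$.

## 7. Theoretical development and proofs

### 7.1. Proof of Theorem 1

For (ii), the projection inequality gives $\operatorname{tr}A(\Sigma_1-\Sigma)\ge D$ on $\mathcal C$, and $\|A\|_{\Sigma_1}=1$. Thus $Q=Z'AZ-\operatorname{tr}A\Sigma_1$ has $\mathrm E|Q|\ge D$ under every null law. The level, power and converse follow from (2.2), (2.3) and (2.4), respectively.

For (i), clearly $\rho\le R$. A null law whose range is not contained in the range of $\Sigma_1$ gives the latter probability zero. We reject only on that subspace, and the remaining null covariances form a convex set. If that set is empty or $\Sigma_1=0$, the claim is immediate. We may therefore assume $\Sigma_1=I$.

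It suffices to show that $R\le CL^{-1/8}$ whenever $L\ge2$ and $\rho\le e^{-L^4}$. Consider the convex set
$$\mathcal K=\{\Sigma:\|\Sigma-I\|_F\le L,\ \Sigma\succeq L^{-2}I\}.$$
If $\Sigma\in\mathcal K$ has eigenvalues $\mu_i$, the Hellinger affinity $h$ of $P_\Sigma$ and $P_I$ satisfies
$$h^{-4}=\prod_i\Big(1+\frac{(\mu_i-1)^2}{4\mu_i}\Big)\le e^{L^4/4}.$$
Hence $1-\mathrm{TV}\ge h^2/2>e^{-L^4}$, and $\mathcal K$ is disjoint from $\mathcal C$. So there is a symmetric $A$ with $\|A\|_F=1$ and $\operatorname{tr}A\Sigma\ge\operatorname{tr}A\widetilde\Sigma$ for all $\Sigma\in\mathcal C$, $\widetilde\Sigma\in\mathcal K$. Rotate so that $A=\operatorname{diag}(a_i)$, and let $J=\{i:La_i<L^{-2}-1\}$. Put
$$Q_0=\sum_{i\notin J}a_i(Z_i^2-1),\quad Q_1=\sum_{i\in J}|a_i|Z_i^2,\quad u^2=\sum_{i\notin J}a_i^2,\quad v=\sum_{i\in J}|a_i|.$$
Then $u^2+v\ge1$. Also $v\le2L$, because $|a_i|\ge1/(2L)$ on $J$. Choosing $\widetilde\Sigma=I+\operatorname{diag}(\max\{La_i,L^{-2}-1\})\in\mathcal K$ gives
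$$Lu^2+\mathrm E_\Sigma Q_1\le\mathrm E_\Sigma Q_0+2/L,\qquad\Sigma\in\mathcal C.\tag{7.1}$$

Let $\delta=L^{-1/8}$, and reject when $|Q_0|\le u\delta^{-1/2}$ and $Q_1\ge\delta^2v$. Under $P_I$, Chebyshev's inequality and (2.2) bound the probability of not rejecting by $(2+\sqrt{C_0})\delta$.

Suppose that $\Sigma\in\mathcal C$ gives rejection probability $\pi>0$. By (2.2), $\mathrm E_\Sigma Q_0\le Mu$, where $M=C_0\delta^{-1/2}\pi^{-2}\ge1$. Also $\mathrm E_\Sigma Q_1\ge\pi\delta^2v$. Inserting $Mu\le Lu^2/2+M^2/(2L)$ in (7.1) yields
$$\pi\delta^2\le Lu^2/2+\pi\delta^2v\le3M^2/L=3C_0^2\delta^7\pi^{-4}.$$
Therefore $\pi\le(3C_0^2)^{1/5}\delta$, which completes the proof. ∎

### 7.2. Proofs of Theorem 2 and Corollary 1

The two cases of Theorem 2 are incompatible. The values $\rho_n$ of $\rho$ on the first $n$ sites are nonincreasing. If $\rho_n\to0$, Theorem 1 gives $R_n\to0$ with nonrandomized tests. Take a subsequence with summable errors. By the Borel–Cantelli lemma, the lower limit of the rejection regions is the set required in (b).

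Otherwise, there are $\delta>0$ and $\sigma^{(n)}\in\mathcal C$ whose laws on the first $n$ sites are within $1-\delta$ of $P_{\sigma_1}$ in total variation. The variances $\sigma^{(n)}(s_i,s_i)$ are then bounded in $n$ for each $i$. A subsequence thus converges pointwise to some $\sigma\in\mathcal C$. Total variation is lower semicontinuous under weak convergence, so the bound $1-\delta$ holds for $P_\sigma$ on every finite set of sites, and hence on the full $\sigma$-field. The two laws are not singular. By the Feldman–Hájek theorem [11, Chapter III], they are equivalent. ∎

For Corollary 1, the class (2.1) is pointwise closed because $[0,\infty]$ is compact. By Theorem 2, it suffices to show that equivalence of $P_{\sigma_1}$ to some isotropic $P_\sigma$ implies its equivalence to $P_{\bar\sigma_1}$. The Feldman–Hájek criterion says that $P_{\sigma_1}$ and $P_\sigma$ are equivalent exactly when, for some $C$,
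$$C^{-1}\Sigma\preceq\Sigma_1\preceq C\Sigma,\qquad|\operatorname{tr}A(\Sigma_1-\Sigma)|\le C\|A\|_\Sigma$$
on all finite sets of sites and for all symmetric $A$. The first condition excludes a nugget. By continuity, both then hold on all finite subsets of the ball. They persist, with the same $C$, when $\sigma_1$ is rotated and when the rotations are averaged. So $P_{\bar\sigma_1}$ is equivalent to $P_\sigma$, and hence to $P_{\sigma_1}$. ∎

### 7.3. Key results for the isotropy test

In this subsection the tuning constants are fixed. Constants $c,C$ may depend on them, but not on $n$, the sites or the null covariance. We identify an increment $v$ with a signed measure and write $\hat v$ for its Fourier transform.

The spectral density of $\sigma_0(M^{1/2}h)$ is $(\det M)^{-1/2}(\ell^2+\omega'M^{-1}\omega)^{-\nu-d/2}$. Its logarithm has first and second derivatives in $M$ that are bounded near $I$, uniformly in $\omega$ and $\ell$. Consequently,
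$$\|U_H\|\le C_{d,\nu}\|H\|,\qquad\big\|\Sigma_0^{-1/2}\Sigma_{n,H}\Sigma_0^{-1/2}-I-U_H/\sqrt n\big\|=O(1/n).\tag{7.2}$$

A unit increment of order $j$ on an admissible configuration has $|\hat v(\omega)|\le C\min(1,\|\omega\|^j)$. This gives $\Gamma_{kk}\preceq CI$ and $\operatorname{tr}\Pi_{q-1}\Lambda_r\le Cw(r)$. Since $\ell$ is bounded, compactness of the $\eta$-separated configurations gives $\Gamma_{kk}\succeq cI$. By (7.2), then, $\|A_{kj}\|\le C$. The bounds on $\hat v$ and $\Lambda$ also give
$$\|K_{r,kl}\|\le C\min(1,r^{2q}),\qquad\|K_{r,kl}\|\le C(r\|k-l\|)^{-1/2}\quad(k\ne l).\tag{7.3}$$
For $r\le1$, take the geometric mean of these bounds with weight $4/(4q+1)$ on the second. Together with the second bound for $r\ge1$, this yields
$$\|K_{r,kl}\|\le Cw(r)\|k-l\|^{-c}\quad(k\ne l).\tag{7.4}$$

**Lemma 7.1.** *The minimum of (4.1) tends to zero in $P_X$-mean.*

*Proof.* Write $G_k=G(x_k)$. For admissible $x$, the numerator of $G(x)$ has uniformly bounded derivatives of each order in $r$, and vanishes to order $2q$ at zero. Hence the functions $G(x)$ are uniformly bounded and Lipschitz, with $\|G(x)(r)-G(x)(\infty)\|\le Cr^{-1/2}$. They form a relatively compact subset of $C([0,\infty];\mathbb R^p)$.

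Let $\zeta_1,\dots,\zeta_M$ be independent, centered random functions obeying these bounds, with $\|\zeta_i\|_\infty\le\delta\le1$. We claim that
$$\mathrm E\Big\|\sum_i\zeta_i\Big\|_\infty^2\le CM\delta^{1/2}.\tag{7.5}$$
Let $\zeta(r)$ be one coordinate of $\sum_i\{\zeta_i(r)-\zeta_i(\infty)\}$. Hölder's inequality and the fourth moment bound for independent sums give
$$\mathrm E\sup_r\zeta^4\le4\int_0^\infty\mathrm E|\zeta|^3|\partial_r\zeta|\,dr\le CM^2\int_0^\infty\min(\delta,r^{-1/2})^3dr\le CM^2\delta.$$
The values at $\infty$ contribute at most $CM\delta^2$ to (7.5), so the claim follows.

Let $\mathcal O$ be the group of signed permutation matrices. For $g\in\mathcal O$, we have $\dot\sigma_H(gh)=\dot\sigma_{g'Hg}(h)$, and $\sum_gg'Hg=0$ because $\operatorname{tr}H=0$. Admissibility, the increment spaces, $\sigma_0$ and $\Lambda_r$ are invariant under $\mathcal O$. Therefore
$$\sum_{g\in\mathcal O}G(gx)=0.\tag{7.6}$$

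We now exhibit good weights. Let $f_n$ equal the infimum of $f$ on each cell, rescaled to $[0,1]^d$. By (S), $\int f_n\to1$. Flag site $i$ independently with probability $1-f_n(X_i)/f(X_i)$, and give weight zero to cells with a flagged site. Their expected number is $o(n)$. Given all flags and cell memberships, the sites in the remaining cells are independent and uniform in their cells. For these cells, draw independent uniform $g_k\in\mathcal O$ and put $y_k=g_k^{-1}x_k$. By invariance, the $y_k$ are independent of the $g_k$.

Partition the admissible configurations into $J=J(\delta)$ Borel classes. Within each class, the number of points is fixed and $G(gy)$ varies by at most $\delta$ in $\|\cdot\|_\infty$ for every $g$. In each block and each class of $y_k$, keep equally many cells for each value of $g_k$. Take as many as possible, in a fixed order. Give these cells weight one and the others weight zero.

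Multinomial fluctuations discard $O(Jb^{d/2})$ cells per block on average, and so $o(n)$ in total. Given also the classes and the $g_k$, the $y_k$ are independent, with laws depending only on their classes. By (7.6), the conditional means of the retained $G_k$ sum to zero in each block. Applying (7.5) to each block and to the total gives $\mathrm E\Psi\le o(1)+C\delta^{1/2}$. Since $\delta$ is arbitrary, the lemma follows. ∎

**Proposition 7.2.** *Consider any sequence of designs with $\min\Psi\to0$ and at least $cn$ admissible cells. Then, for every $t>0$,*
$$\limsup_n\sup_{\Sigma\in\mathcal C_{\rm iso}}P_\Sigma(\mathcal G,\ \mathcal W>t)\le P(\chi_p^2>t).$$

*Proof.* It suffices to treat a sequence of measures $F$ in (2.1) with $P(\mathcal G)\ge\pi>0$. By scale invariance, assume $\int w\,dF=1$. Then $cn\le\mathrm ES\le Cn$. The covariance $K=\int K_r\,dF$ of $Y$ has $\|K_{kl}\|\le C$ by (7.3).

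With probability at least $\pi/2$, both $\mathcal G$ and $S\le Cn/\pi$ hold. On this event, integrating (4.2) against $F$ gives $|Y'K^\circ Y|\le Cn/(\pi\sqrt b)$. But $\mathrm E(Y'K^\circ Y)=\|K^\circ\|_F^2$. Hence (2.2) yields
$$\|K^\circ\|_F^2\le C\pi^{-3}nb^{-1/2}=o(n).\tag{7.7}$$
This bound takes the place of a mixing condition. Since $\|K-K^\circ\|\le Cb^d$, it also gives $\|K\|=o(\sqrt n)$.

For a unit vector $u$, we have $u'T=Y'AY$, where $A$ is diagonal by cells and $\|A\|\le C$. Thus
$$\operatorname{Var}(u'T)-\sum_{\mathcal B}\operatorname{Var}(u'T_{\mathcal B})=2\operatorname{tr}(AK^\circ AK^\circ)=o(n).$$
By (4.1), $\|\mathrm ET\|^2+\sum_{\mathcal B}\|\mathrm ET_{\mathcal B}\|^2=o(n)$.

For distinct blocks $\mathcal B_1,\mathcal B_2$, expand the covariance of $(u'T_{\mathcal B_1})^2$ and $(u'T_{\mathcal B_2})^2$ by Wick's formula. There are at most $Cb^{4d}$ terms. Each is a product of bounded factors, at least one of which is an entry of $K$ linking the two blocks. By the Cauchy–Schwarz inequality,
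$$\operatorname{Var}\sum_{\mathcal B}(u'T_{\mathcal B})^2\le Cb^{4d}\big(n+n\|K^\circ\|_F\big)=o(n^2).$$
We conclude that
$$\sum_{\mathcal B}T_{\mathcal B}T_{\mathcal B}'=\operatorname{Cov}(T)+o_p(n).\tag{7.8}$$

Fix $\delta>0$ and put $\widetilde T=(\operatorname{Cov}T+\epsilon\delta^2nI)^{-1/2}T$. Each unit linear combination of $\widetilde T$ is a form in independent standard normals with mean $o(1)$ and variance at most one. Its eigenvalues are $O(\|K\|/\sqrt n)=o(1)$. Thus every subsequential limit law of $\widetilde T$ is $N(0,V)$ with $V\preceq I$.

By (2.2), $S\ge\delta n$ with probability at least $1-C\sqrt\delta$. On that event, (7.8) gives $\mathcal W\le(1+o_p(1))\|\widetilde T\|^2$. Letting $\delta\to0$ finishes the proof. ∎

For the power analysis, let $\xi=\Sigma_0^{-1/2}Z$. Let $P_k$ be the orthogonal projection onto the vectors $\Sigma_0^{1/2}v$, where $v$ runs over the increments of order $q$ in the $k$th inner cube. The $j$th coordinate of $T_k$ is then $\frac12\xi'P_kU_{H_j}P_k\xi$.

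**Lemma 7.3.** *For any configurations, admissible or not, any $\ell>0$, $\|H\|\le1$ and $k\ne l$,*
$$\|P_kP_l\|_F+\|P_kU_HP_l\|_F\le C_\gamma\|k-l\|^{-d-2},$$
*where $C_\gamma$ depends only on $\gamma,d,\nu,q$.*

*Proof.* We have $\sigma_0(h)=c\int_0^\infty t^{\nu-1}\exp\{-\ell^2t-\|h\|^2/(4t)\}\,dt$. Differentiate under the integral and use $\ell^2t+\|h\|^2/(16t)\ge\ell\|h\|/2$. For any multi-index with $|\mathbf j|>2\nu$, this gives
$$|\partial^{\mathbf j}\sigma_0(h)|+|\partial^{\mathbf j}\dot\sigma_H(h)|\le C\|h\|^{2\nu-|\mathbf j|}e^{-\ell\|h\|/2},\tag{7.9}$$
with $C$ free of $\ell$.

Let $\psi_k$ be translates of a smooth cutoff that equals one on the inner cube and is supported in the concentric cube of side $1-\gamma/2$. Let $\mathcal T_x$ and $\mathcal T_y$ take Taylor polynomials of degree $q-1$ at the centers of cells $k$ and $l$. Put
$$g(x,y)=\psi_k(x)\psi_l(y)(1-\mathcal T_x)(1-\mathcal T_y)\sigma_0(x-y).$$
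On the product of the two larger cubes, $\|x-y\|\ge c_\gamma\|k-l\|$. By Taylor's theorem, the derivatives of $g$ up to order $2q$ are bounded by those of $\sigma_0$ of orders $2q$ to $4q$. Since $2q-2\nu\ge d+2$, (7.9) bounds the Sobolev norm of $g$:
$$\|g\|_{H^{2q}}\le C_\gamma e^{-c_\gamma\ell}\|k-l\|^{-d-2}.$$

Choose bases $\{u_i\}$ and $\{v_j\}$ of the two increment spaces whose Fourier transforms are orthonormal in $L^2(\phi_\ell)$. Increments annihilate the Taylor terms. Parseval's identity and Bessel's inequality therefore give
$$\|P_kP_l\|_F^2=\sum_{i,j}\Big(\iint g\,du_i\,dv_j\Big)^2\le C\iint\frac{|\hat g|^2}{\phi_\ell\otimes\phi_\ell}\le C(1+\ell^2)^{2\nu+d}\|g\|_{H^{2q}}^2.$$
The exponential factor absorbs the power of $\ell$. Replacing $\sigma_0$ by $\dot\sigma_H$ in $g$ bounds $\|P_kU_HP_l\|_F$ in the same way. ∎

**Lemma 7.4.** *If there are at least $cn$ admissible cells, then $\mathrm E_{\Sigma_0}S\le Cn$ and $P_{\Sigma_0}(\mathcal G)\to1$.*

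*Proof.* Since $q-1>\nu$, we have $\int w(\|\omega\|)\phi_\ell(\omega)\,d\omega\le C$, which gives the first claim. By Lemma 7.3, $\|\Gamma_{kl}\|\le C\|k-l\|^{-d-2}$ for $k\ne l$, so $\|\Gamma\|\le C$. Hence $S\ge\|Y\|^2\ge cn$ with probability tending to one.

For a lag $j$, at most $Cn\|j\|/b$ pairs of cells $(k,k+j)$ lie in different blocks. Summing over $j$ gives $|\operatorname{tr}K_r^\circ\Gamma|\le Cw(r)n/b$. By (7.4), $\|K_r^\circ\|_\Gamma\le Cw(r)n^{1-c}$.

On $[n^{-1},n^4]$, the map $r\mapsto K_r^\circ/w(r)$ has Lipschitz constant at most $n^C$. Apply (2.3) with $y=\log^2n$ on a grid of polynomial size in this interval. Outside the interval, (7.3) gives $\|K_r^\circ\|\le Cw(r)/n$. Together these bounds show that
$$\sup_{r>0}|Y'K_r^\circ Y|/w(r)=O_p(n/b)=o_p(b^{-1/2}S).\qquad∎$$

### 7.4. Proof of Theorem 3

*Step 1: approximation of the score.* Let $W=\sum_kP_k$, summed over admissible cells. Write $W=JJ'$, where the columns of $J$ list orthonormal bases for the ranges of the $P_k$. Lemma 7.3 and Schur's test, applied to $J'J$, give $\|W\|\le C_\gamma$.

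Increments in different cells are linearly independent, so $W$ has rank $n'=\operatorname{tr}W$. If $P$ is the projection onto its range, then
$$\|P-W\|_F^2=\sum_{k\ne l}\|P_kP_l\|_F^2\le C_\gamma m.$$
For $U=U_{H_j}$, we have $\|U-PUP\|_F^2\le4\|U\|^2(n-n')$. Since $\|JMJ'\|_F\le\|W\|\|M\|_F$ for any $M$, we also have
$$\Big\|WUW-\sum_kc_kP_kUP_k\Big\|_F^2\le\|W\|^2\Big(\sum_{k\ne l}\|P_kUP_l\|_F^2+\frac{\|U\|^2}\eta\sum_k(1-c_k)\Big).$$
Combining these bounds gives
$$\frac1n\Big\|U-\sum_kc_kP_kUP_k\Big\|_F^2\le C_{d,\nu}\frac{n-n'}n+C_\gamma\Big(\frac mn+\frac{\min\Psi}\eta\Big).\tag{7.10}$$

*Step 2: few dimensions are lost.* We first show that almost every configuration with more than $q^d$ points is admissible for all small $\eta$. Generically, $\Pi_q\ne0$ and there is an increment $v$ of order $q-1$ that is not of order $q$. The function $v'\Lambda_rv$ is the average of $|\hat v|^2$ on the sphere of radius $r$. So $v'\Lambda_rv/w(r)$ has positive limits at zero and infinity.

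It is also positive in between, a known fact [23] with a short proof. If $\hat v$ vanished on that sphere, the entire function $z\mapsto\hat v(r(u_1\cos z+u_2\sin z))$ would vanish for all orthonormal $u_1,u_2$. Choose $u_2$ so that the points have distinct projections on it. Then one exponential term dominates as $z\to-i\infty$, a contradiction.

The law of $x_k$ on configurations with $j$ points has Lebesgue density at most $(\mu\|f\|_\infty)^j/j!$. Hence, by dominated convergence, the expected number of sites in inadmissible configurations with more than $q^d$ points is at most $m\,o_\eta(1)$. Here $o_\eta(1)\to0$ as $\eta\to0$, uniformly in $n$, for fixed $\gamma$ and $\mu$. Every other inner cube loses at most $q^d$ dimensions. Adding the sites outside the inner cubes, we obtain
$$\limsup_n\mathrm E_X(n-n')/n\le d\gamma\|f\|_\infty+(q^d+o_\eta(1))/\mu.$$
Choose $\gamma$ small, then $\mu$ large, then $\eta$ small. By Lemma 7.1, the limiting expectation of the right side of (7.10) becomes as small as desired. With $P_X$-probability as close to one as desired, we also have $n'\ge n/2$, and so at least $\eta n/2$ admissible cells.

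*Step 3: the information is nondegenerate.* The upper bound on $\mathcal I_n$ follows from (7.2). For the lower bound, use an auxiliary partition with $\gamma=1/2$ and small $\mu$, so that $\ell$ is small.

Let $v$ be a $q$th difference along a unit vector $e$, supported in the interior of an inner cube. When $\ell=0$, its variance under the deformation $M$ is proportional to $(e'Me)^\nu$. Its logarithmic derivative at $I$ in the direction $H$ is thus $\nu e'He$. Enlarge the support of $v$ to a configuration that determines all polynomials of degree below $q$. Every nearby configuration then carries an increment of order $q$ close to $v$. Fix $\delta>0$. By dominated convergence, if $\mu$ and the neighborhood are small enough, every cell with such a configuration has
$$\|P_kU_HP_k\|\ge\nu|e'He|-\delta\|H\|\quad\text{for all }H.$$

Let $e$ range over the coordinate vectors and their normalized pairwise sums, so that $\max_e|e'He|\ge c\|H\|$. The density $f$ is bounded below on some cube. Hence, for each $e$, the expected number of such cells is at least $cn$. Moving one site changes this count by at most two, so it concentrates. Finally,
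$$\sum_k\|P_kU_HP_k\|_F^2\le\Big\|\sum_kP_k\Big\|^2\|U_H\|_F^2\le C\|U_H\|_F^2.$$
Taking $\delta$ small gives $\mathcal I_n(H)\ge c\|H\|^2$ with probability tending to one, where $c$ does not depend on the tuning of the test.

*Step 4: conclusion.* Define the score vector
$$\Delta_n=\Big(\frac{\xi'U_{H_j}\xi-\operatorname{tr}U_{H_j}}{2\sqrt n}\Big)_{j\le p},$$
and let $V_n$ be its covariance under $\sigma_0$. By Steps 1–2 and Lemma 7.1, the constants $\gamma,\mu,\eta$ can be fixed so that $\mathrm E_{\Sigma_0}\|T/\sqrt n-\Delta_n\|^2$ is as small as desired for large $n$, with high $P_X$-probability. Lemma 7.4 shows that (7.8) applies under $\sigma_0$. It also allows $\epsilon$ to be chosen last so that $\epsilon S^2/n^2$ is small with high probability. Proposition 7.2 controls $t_n$.

Using Step 3, for each $\delta>0$ there are therefore tuning constants with the following property. For all large $n$, with joint probability at least $1-\delta$ under $P_X$ and $\sigma_0$,
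$$\mathcal G\text{ holds},\qquad|t_n-\chi^2_{p,1-\alpha}|\le\delta,\qquad|\mathcal W-\Delta_n'V_n^{-1}\Delta_n|\le\delta.$$
Let $\delta\to0$ sufficiently slowly. This proves (i).

Write $H=\sum_jh_jH_j$. By (7.2), the log-likelihood ratio of $\sigma_{n,H}$ to $\sigma_0$ is $h'\Delta_n-\frac12h'V_nh+o_p(1)$, where $h'V_nh=\mathcal I_n(H)$. Also, $V_n^{-1/2}\Delta_n$ is asymptotically standard normal. Contiguity and Le Cam's third lemma give (ii).

For (iii), all the arguments apply to a single direction and the signed root. The resulting test is asymptotically equivalent to rejecting when $h'\Delta_n>z_{1-\alpha}\mathcal I_n(H)^{1/2}$. By the likelihood expansion, so is the Neyman–Pearson test. ∎

### 7.5. Proof of Theorem 4

Approximate $\Sigma_1=\int E_\omega\,dF$ by a finite sum $\sum_jp_jE_{\omega_j}$ with $p_j>0$. By Kronecker's theorem, the curve $t\mapsto(ts_{i1})_{i\le n}$ is dense in $(\mathbb R/2\pi\mathbb Z)^n$. We can thus choose $t_j$ so that $t_js_{i1}$ is arbitrarily close to $\omega_j's_i$ modulo $2\pi$, for all $i$. The covariance
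$$\sigma(h)=\exp\Big(-\delta\sum_{l=1}^d|h_l|\Big)\sum_jp_j\cos(t_jh_1)$$
is separable, decays exponentially and has a smooth positive spectral density. For small $\delta$, its matrix at the sites is arbitrarily close to $\Sigma_1$. The theorem follows from (2.4). ∎

### 7.6. Proof of Theorem 5

The projection inequality gives $\operatorname{tr}A(\Sigma_1-\Sigma)\ge D$ for $\Sigma_1\in\mathcal A$ and $\Sigma\in\mathcal C$. Since $\mathcal C$ is a cone, $\operatorname{tr}A\Sigma\le0$ and $\operatorname{tr}A\Sigma_1\ge D$. Also, $\|A\|_{\Sigma_+}=1$.

(i) A nonnegative quadratic form in $Z$ with mean one can be written as $\sum_jp_j\zeta_j^2$, where $p_j\ge0$, $\sum_jp_j=1$ and the $\zeta_j$ are linear forms of variance one. If it is below $\delta$, then $\sum_jp_j1\{\zeta_j^2<2\delta\}\ge1/2$. By regularity and Markov's inequality, this has probability at most $3\kappa\sqrt\delta$.

Take $\Sigma\in\mathcal C$. If $\|A\|_\Sigma=0$, then $Z'AZ\le0$ almost surely. Otherwise, put
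$$Q=\frac{Z'AZ-\operatorname{tr}A\Sigma}{\|A\|_\Sigma},\qquad Q_1=\frac{Z'A\Sigma AZ}{\|A\|_\Sigma^2},\qquad Q_2=\frac{Z'BZ}{\operatorname{tr}B\Sigma}.$$
Both $Q_1$ and $Q_2$ are nonnegative forms with mean one. By linearity, the definition of $\widehat M$ gives $Z'A\Sigma AZ\le\widehat M\operatorname{tr}B\Sigma$. With $t=(7\kappa/\alpha)^{5/2}$, rejection therefore implies $Q>t\sqrt{Q_1Q_2}$. Then either $Q>t^{1/5}$ or $\min(Q_1,Q_2)<t^{-4/5}$. The total probability is at most $7\kappa t^{-2/5}=\alpha$.

(ii) Take $\Sigma\in\mathcal A$. Since $\|A\|_{\Sigma_+}=1$,
$$\vartheta^{-1}\operatorname{tr}(A\Sigma_+A)\le1/\|\Sigma_+\|\le n/\operatorname{tr}\Sigma_+.$$
If $\widetilde E$ is the net point nearest to $E$, it follows that
$$\mathrm E(Z'A\widetilde EAZ)\le\operatorname{tr}(A\Sigma_+A\widetilde E)\le\operatorname{tr}BE.$$
Moreover, $|Z'A(E-\widetilde E)AZ|\le\|AZ\|^2/\vartheta$, and this bound has mean at most $n/\operatorname{tr}\Sigma_+\le\operatorname{tr}BE$. For a nonnegative form, the norm $\|\cdot\|_\Sigma$ is at most the mean. Applying (2.3) on the net and Markov's inequality to the remainder gives $\widehat M\le C_\beta\log(eN)$ with probability at least $1-\beta/3$.

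Also $\mathrm E(Z'BZ)\le2$ and $\operatorname{Var}(Z'AZ)\le2$. So $Z'BZ\le C_\beta$ and $Z'AZ\ge D-C_\beta$ each hold with probability at least $1-\beta/3$. This proves (ii).

(iii) There are pairs $\Sigma_1\in\mathcal A$, $\Sigma\in\mathcal C$ for which the norm in (2.4) is at most $LD+\delta$, for any $\delta>0$. The claim follows. ∎

## 8. Conclusions

For mean zero Gaussian fields, the detectability of a given departure from a convex covariance structure is decided by two-point comparisons, whatever the sites. A convex projection then identifies the estimating functions to use. For isotropy, the full nonparametric null costs no first-order power against geometric anisotropy of a working Matérn model. For separability at generic sites, the full null leaves no power against nonsingular stationary alternatives.

Several limitations remain. The tests in Theorem 1 depend on the alternative. The efficiency in Theorem 3 is proved at a working smoothness and range, although the level does not rely on them, and its exact critical value is a supremum that we do not compute. The universal critical value in Theorem 5 is very conservative, and we have not shown that the factor $\sqrt{\log(eN)}$ is necessary. Numerical calibration and data-driven working models are left open.
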